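# When Symbol Names Are Zipfian: An Exponential Gap Between Logistic and Square Loss in Fresh-Symbol Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a template task, the label of a string depends on the pattern of its symbols and not on their names. Existing guarantees for strings of unseen names require that no name be frequent in training. We study Zipfian names, for which almost all pairs of long training strings collide, and show that the choice of loss then decides between polynomial and exponential sample complexity. Let $w$ be the number of wildcards and $\Lambda$ a condition number of the task. For every token-symmetric kernel, the square loss and the label-smoothed logistic loss classify all strings correctly after $\Lambda^{O(\log w)}$ samples. Logistic regression needs $\Lambda^{\Theta(w)}$ samples in the worst case, and no choice of ridge, stopping time, example weights or convex decreasing loss improves this. The first exponent is optimal among kernel methods when $w\ge\log^2\Lambda$. The gap occurs for the one-layer transformer kernel on an ABA/ABB task. With $L$ triples and a GELU activation, polynomially many samples in $L$ suffice with label smoothing, and exponentially many are necessary without it.

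## 1. Introduction

A model that has learned the rule "the third symbol repeats the first" should apply it to symbols it has never seen. Boix-Adserà et al. [2] formalized this requirement through template tasks and proved that ridge regression with a transformer kernel meets it. Guan and Bradic [1] developed the corresponding theory for the logistic loss. They record shared names in a collision graph and show that the ideal margin survives when this graph is a small perturbation.

Both results need collisions to be rare. Define the diversity $\rho$ as the reciprocal of the largest probability that a given name occurs in a string of a given template. The error bound of [2] contains a term of order $\rho^{-1/2}$, and the high-probability envelope of [1] grows with the collision probabilities.

Names in text and code, however, have power-law frequencies. Under a Zipf law with exponent $s>1$, the diversity is constant even though the vocabulary is infinite. If each of $w$ wildcards draws its own Zipfian name, two strings collide with probability $1-e^{-\Omega(w)}$. The collision graph of a polynomial-size sample is then complete with high probability.

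We determine the worst-case cost of learning in this regime. The logistic and square losses, which behave alike when collisions are rare, turn out to be exponentially far apart.

### 1.1 Our contributions

Let $\Lambda$ be the condition number defined in Section 2. We say that a classifier *learns the rule* if it labels every string of every template correctly, whether its names are seen, unseen or mixed.

**Informal theorem.** *Suppose that each wildcard draws a Zipfian name.*

1. *For every token-symmetric kernel, the square loss and the label-smoothed logistic loss learn the rule from $\Lambda^{O(\log w)}$ samples. For $w\ge\log^2\Lambda$, no kernel method has a better exponent in the worst case.*
2. *Logistic regression learns the rule from $\Lambda^{O(w)}$ samples. In the worst case, every method based on a convex decreasing loss needs $\Lambda^{\Omega(w)}$.*
3. *For the transformer kernel of [1, 2] with a smooth activation, there is an ABA/ABB task of length $O(L)$ on which the first group of methods needs $L^{O(1)}$ samples and the second needs $e^{\Omega(L)}$.*

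The upper bounds allow dependent names and any number of templates. They also allow $\rho$ to be any constant greater than one.

The reason for the gap is geometric. Each template has a feature vector that contains no information about names. A decreasing loss gives nonnegative weights to the label-signed training features, so it can approach this vector only by averaging. Averaging requires examples in which many names are rare at the same time, and such examples are exponentially unlikely. A loss with a finite minimizer can use weights of both signs. It can therefore extrapolate from examples in which only a few names are rare.

### 1.2 Related work

**Fresh-symbol generalization.** We use the template model, token symmetry and transformer kernel of [1, 2]. Guan and Bradic argue that the arrangement of collisions matters in addition to their rate. Our results show that the loss matters as well. Lazić et al. [3] study the collapse of unseen-token embeddings, and Li and Webb [4] study vocabulary size and role–token bias experimentally. The ABA/ABB task goes back to Marcus et al. [5].

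**The role of the loss.** The closest work conceptually is that of Puli et al. [6]. In a linear model with one shortcut coordinate, they show that max-margin classifiers rely on the shortcut while uniform-margin classifiers do not. Gradient starvation [7] is a related phenomenon. In other overparameterized models, the max-margin and least-squares solutions coincide [8]. To our knowledge, neither a polynomial-versus-exponential separation for template tasks nor a lower bound covering all decreasing losses and reweightings was known.

**Extrapolation.** Kalavasis et al. [9] prove transfer inequalities for low-degree polynomials. Our Theorem 3.1 assumes no degree bound. Its proof combines three ideas from elsewhere:

- a Hoeffding-type decomposition [10], in a form related to the representation theory of the infinite symmetric group [11];
- Smolyak's combination of product rules [12];
- the complex-analytic approach to population recovery [13, 14].

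Condition (i) of Assumption 2.2 is the spread condition used for the sunflower lemma [15].

**Graph viewpoint.** Wang, Guo and Ramon [16] identify the fractional matching number as an effective sample size for examples that share objects. The same quantity gives our sufficient condition for logistic regression.

## 2. Problem setup and idealized analysis

Let $z_1,\dots,z_r$ be pairwise disjoint templates, with labels $y_a\in\{-1,+1\}$ and at most $w\ge1$ wildcards each. Let $\mathcal V$ be a countably infinite set of *names*, disjoint from the literal tokens. A substitution $u=(u_j)$ assigns distinct names to the wildcards and produces the string $\operatorname{sub}(z_a,u)$. Write $\mathcal X_a$ for the set of these strings and $\mathcal X=\bigcup_a\mathcal X_a$. Put $y(x)=y_a$ on $\mathcal X_a$.

The sample $(X_i,Y_i)_{i\le n}$ is i.i.d. Each observation chooses template $a$ with probability $p_a\ge p_{\min}>0$ and then a substitution $S\sim P_a$. Its label is $Y_i=y(X_i)$. A string is *fresh* if it shares no name with the sample. We also write $S$ and $u$ for the sets of names they use.

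**Assumption 2.1 (Kernel).** The kernel $K$ on $\mathcal X$ is positive semidefinite and invariant under permutations of $\mathcal V$. Let $N_{ab}$ be its value on strings of $z_a$ and $z_b$ with no common name. The matrix $\mathbf N=(N_{ab})$ is positive definite.

Let $\mathcal H$ be the RKHS, let $\phi(x)=K(x,\cdot)$, and put $K_*=\max_xK(x,x)$. The condition number of the task is
$$\Lambda=K_*\|\mathbf N^{-1}y\|_1 .$$
It is at least one and is unchanged by rescaling $K$.

**Assumption 2.2 (Names).** There are $\theta\in(0,1)$, $c_0\in(0,1]$ and $s>1$ such that every $P_a$ satisfies the following.

(i) For every finite set $U$ of names, $P_a(U\subset S)\le\theta^{|U|}$.

(ii) Each wildcard $j$ has a list $t_{j,1},t_{j,2},\dots$ of distinct names such that
$$P_a(S=u)\ge c_0q^{-s}P_a(S_{-j}=u_{-j})$$
for every substitution $u$ with $u_j=t_{j,q}$. Here $u_{-j}$ omits wildcard $j$.

The lists may overlap, and the wildcards may be dependent. The basic example is that of *independent Zipf names*: the lists are disjoint, and each wildcard independently takes its $q$th name with probability $q^{-s}/\zeta(s)$. Then $\theta=c_0=1/\zeta(s)$ and $\rho=\zeta(s)$.

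For a convex loss $\ell$ and $\lambda>0$, define
$$\widehat f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1n\sum_i\ell(Y_if(X_i))+\frac\lambda2\|f\|^2 .$$
We call $\ell$ *anchored* if, for some $\kappa>0$ and all $v$,
$$\ell(v)-\ell(1)\ge\kappa\min\{(v-1)^2,|v-1|\}.$$
The square loss is anchored. So is every convex $C^2$ loss with $\ell'(1)=0$ and $\ell''(1)>0$. After a rescaling of the score, this includes the logistic loss with any fixed amount of label smoothing [17].

Our lower bounds concern the sets
$$\mathcal S_n=\operatorname{span}\{\phi(X_i)\},\qquad
\mathcal C_n=\Big\{\sum_i\alpha_iY_i\phi(X_i):\alpha_i\ge0\Big\}.$$

**Remark 2.3 (Methods in the cone).** The first-order condition places $\widehat f_\lambda$ in $\mathcal C_n$ for every convex nonincreasing loss, every $\lambda$, and every choice of nonnegative example weights. The cone also contains the max-margin classifier. It contains all iterates of gradient descent or SGD in $\mathcal H$ on a nonincreasing loss, started at zero, because each step adds an element of the cone.

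The next result separates each feature vector according to the names on which it depends. For a set $A$ of wildcards, $u_A$ is the restriction of $u$ and $u(A)$ is its set of names.

**Proposition 2.4 (Name decomposition).** There are mutually orthogonal closed subspaces $\mathcal H_U\subset\mathcal H$, indexed by finite sets of names, such that
$$\phi(\operatorname{sub}(z_a,u))=\sum_A\phi_{a,A}(u_A),\qquad \phi_{a,A}(u_A)\in\mathcal H_{u(A)} .$$
The number $v_{a,A}=\|\phi_{a,A}(u_A)\|^2$ does not depend on $u$. The vectors $\psi_a=\phi_{a,\varnothing}$ have Gram matrix $\mathbf N$.

In particular, the function
$$f_*=\sum_a(\mathbf N^{-1}y)_a\psi_a$$
equals $y(x)$ on all of $\mathcal X$. The question is how well a sample can approximate the vectors $\psi_a$.

## 3. Fresh-symbol generalization with frequent collisions

**Theorem 3.1 (Anchored losses).** Suppose that Assumptions 2.1 and 2.2 hold and that $\ell$ is anchored. There is $C=C(\theta,s)$ with the following property. For $\varepsilon,\delta\in(0,1)$, put
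$$D=p_{\min}^{-2}\,(2w/c_0)^{C\log(2\Lambda/\varepsilon)} .$$
If $n\ge D\log(2/\delta)$ and $0<\lambda\le\kappa K_*/D$, then with probability at least $1-\delta$,
$$\sup_{x\in\mathcal X}|\widehat f_\lambda(x)-y(x)|\le\varepsilon .$$

The error tends to zero with no growth in diversity. For fixed $\Lambda$ and $\varepsilon$, the sample size is polynomial in $w$. The main step is the following statement about signed weights.

**Proposition 3.2 (Extrapolation to unseen names).** Under Assumptions 2.1 and 2.2, for every $a$ and $\eta\in(0,1)$ there is a real function $W_a$ with
$$|W_a|\le(2w/c_0)^{C\log(2/\eta)},\qquad
\big\|\mathbb E_{P_a}[W_a(S)\phi(\operatorname{sub}(z_a,S))]-\psi_a\big\|\le\eta\sqrt{K_*},$$
where $C=C(\theta,s)$.

To see the idea, replace each name by a rare one with probability $z$. The mean feature vector is an analytic function of $z$, and it is close to $\psi_a$ at $z=1$. Strings with only a few rare names determine its first Taylor coefficients at $z=0$. After a change of variable, condition (i) keeps the function bounded on a disc of radius greater than one. Hence $O(\log(1/\eta))$ coefficients suffice.

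For logistic regression, the relevant quantity is the diversity of the best nonnegative reweighting of the sample:
$$\widehat\rho=\min_a\ \max_Q\ \frac1{\max_tQ(t\in u)} .$$
Here $Q$ ranges over probability laws on the observed substitutions of $z_a$, and $\widehat\rho=0$ if some template is absent. The inner maximum is the fractional matching number of the observed name sets.

**Theorem 3.3 (Logistic loss).** Suppose that Assumption 2.1 holds.

(a) If $\widehat\rho>4\Lambda^2$, the max-margin classifier learns the rule. So does logistic regression for all sufficiently small $\lambda$.

(b) Under Assumption 2.2, this condition holds with probability at least $1-\delta$ once
$$n\ge p_{\min}^{-1}(2w\Lambda/c_0)^{Cw}\log(2r/\delta),\qquad C=C(s).$$
For independent Zipf names, the base $2w\Lambda/c_0$ may be replaced by $2\Lambda/c_0$.

Both exponents are optimal up to constants.

**Theorem 3.4 (Lower bounds).** For each $s>1$ there are $c,\Lambda_0>0$ with the following property. Let $w\ge2$ and $\bar\Lambda\ge\Lambda_0$. Consider the templates
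$$z_+=(\alpha_1,\dots,\alpha_w,\alpha_1),\qquad z_-=(\alpha_1,\dots,\alpha_w,\alpha_2),$$
with labels $\pm1$ and the same independent Zipf names.

(a) There is a kernel satisfying Assumption 2.1 with $\Lambda\le\bar\Lambda$ such that, for $n\le\bar\Lambda^{cw}$, with probability at least $1/2$ no element of $\mathcal C_n$ learns the rule.

(b) If $w\ge\log^2\bar\Lambda$, there is such a kernel for which, when $n\le\bar\Lambda^{c\log w}$, with probability at least $1/2$ no element of $\mathcal S_n$ learns the rule.

Part (a) applies even to a method that tunes its weights with full knowledge of the test labels.

## 4. The gap for the transformer kernel

The kernels of Theorem 3.4 are built for the lower bound. We now show that the gap occurs for the frozen-feature transformer kernel of [1, 2].

Fix an inverse temperature $\beta>0$ and a positional scale $\gamma>0$, and put $b=\beta\sqrt{1+\gamma^2}$. Let $g_t$, for tokens $t$, and $h_i$, for positions $i$, be independent standard Gaussians. Define
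$$\pi(x)=\operatorname{softmax}\big((b(g_{x_i}+\gamma h_i))_i\big),\qquad
C_{ij}=\mathbf 1\{x_i=x'_j\}+\gamma^2\mathbf 1\{i=j\},$$
$$K_{\rm attn}(x,x')=\sum_{i,j}C_{ij}\,\mathbb E[\pi_i(x)\pi_j(x')].$$
For an activation $\sigma$, the transformer kernel is $K_{\rm trans}(x,x')=\mathbb E[\sigma(G_x)\sigma(G_{x'})]$, where $G$ is a centered Gaussian process with covariance $K_{\rm attn}$.

The task consists of $L$ triples of the type used in the experiments of [1]:
$$z_+=\mathsf A_1\mathsf B_1\mathsf A_1\cdots\mathsf A_L\mathsf B_L\mathsf A_L\,[\mathrm{CLS}],\qquad
z_-=\mathsf A_1\mathsf B_1\mathsf B_1\cdots\mathsf A_L\mathsf B_L\mathsf B_L\,[\mathrm{CLS}].$$
The two labels are equally likely. The wildcards draw independent Zipf names from disjoint lists, with exponent $s_1>1$ for each $\mathsf A_l$ and $s_2>1$ for each $\mathsf B_l$. The substitution is thus independent of the label.

Let $\chi_i=\zeta(2s_i)/\zeta(s_i)^2$ be the two collision rates. We assume
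$$\chi_1\ge\big(1+(1+\gamma^2)e^{b^2\gamma^2}\big)\chi_2 .\tag{4.1}$$
For any $\beta,\gamma,s_1$, this holds when $s_2$ is close enough to one. One example is $\beta=\gamma=1$, $s_1=2$ and $s_2=1.1$.

**Theorem 4.1 (Exponential separation).** Assume (4.1). Let $\sigma$ be ReLU, or a Lipschitz function differentiable at zero with $\sigma'(0)\ne0$. There are $c,C,L_0>0$ such that the following hold for $K=K_{\rm trans}$ and $L\ge L_0$.

(a) Let $n\le e^{cL}$. With probability at least $1-e^{-cL}$, every $f\in\mathcal C_n$ fails in one of two ways:

- it misclassifies every fresh string of $z_+$; or
- it misclassifies a new draw from the training law of $z_-$ with probability at least $1-e^{-cL}$.

(b) Assumption 2.1 holds with $\Lambda\le CL^4$. Put $D=L^{C\log L}$. For every anchored loss, $\widehat f_\lambda$ learns the rule with probability at least $1-\delta$ when $n\ge D\log(2/\delta)$ and $0<\lambda\le\kappa K_*/D$.

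(c) If $\sigma$ is smooth and each of its derivatives is bounded, as for GELU and tanh, then (b) holds with $D=L^C$.

Thus a logistic classifier with even modest in-distribution accuracy on the negative class rejects every fresh positive string, until the sample is exponentially large. With label smoothing and a smooth activation, the same model learns the rule from a polynomial sample.

## 5. Discussion

Rare collisions are not necessary for fresh-symbol generalization. A sample can determine the rule even when every pair of its strings collides. Whether the classifier recovers the rule can depend on whether it may subtract one example from another of the same class. Reweighting and early stopping do not give it this ability, but a loss with a finite minimizer does.

The analysis concerns fixed kernels and noiseless labels, as in [1]. The constants in the exponents are large, and we report no experiments. The transformer lower bound uses the imbalance (4.1) between the two kinds of names. For ReLU, our upper bound is quasi-polynomial rather than polynomial. Whether the separation persists when the features are trained remains open.

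## Appendix A. Proof of the name decomposition

*Proof of Proposition 2.4.* Fix $a$ and a partial substitution $u_A$. Define
$$\Phi_a(u_A)(x')=K\big(\operatorname{sub}(z_a,(u_A,v)),x'\big),$$
where $v$ fills the remaining wildcards with names occurring in neither $u_A$ nor $x'$. By symmetry, the value does not depend on $v$.

Along a sequence of pairwise disjoint completions $v$, the corresponding feature vectors are bounded and converge pointwise to $\Phi_a(u_A)$. Hence $\Phi_a(u_A)\in\mathcal H$, and the convergence is weak.

Taking two such limits in turn shows that $\langle\Phi_a(u_A),\Phi_{a'}(u'_{A'})\rangle$ is the value of $K$ on two strings whose shared names are exactly
$$\{(j,j')\in A\times A':u_j=u'_{j'}\}.$$
By symmetry, this value depends only on $a$, $a'$ and this set of pairs. Put
$$\phi_{a,A}(u_A)=\sum_{B\subset A}(-1)^{|A\setminus B|}\Phi_a(u_B).$$
Möbius inversion gives the decomposition. The description of inner products shows that $v_{a,A}$ is independent of $u$ and that $\langle\psi_a,\psi_{a'}\rangle=N_{aa'}$.

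Suppose that $u_j\notin u'(A')$ for some $j\in A$. Adding $j$ to $B$ then changes no inner product with $\Phi_{a'}(u'_{B'})$, for $B'\subset A'$. The alternating sum therefore cancels, and $\phi_{a,A}(u_A)\perp\phi_{a',A'}(u'_{A'})$. Take $\mathcal H_U$ to be the closed span of the components with name set $U$. ∎

Let $\Pi_U$ be the projection onto $\mathcal H_U$. When the template is fixed, we omit $a$ and write $\phi(u)$ for the feature vector. Since $\Pi_U\phi(u)=0$ unless $U\subset u$, Cauchy–Schwarz gives, for every law $Q$,
$$\|\Pi_U\mathbb E_Q\phi\|^2\le Q(U\subset u)\,\mathbb E_Q\|\Pi_U\phi\|^2 .\tag{A.1}$$

In Appendices B and C we normalize $K_*=1$, which only rescales $\lambda$. The masses $V_d=\sum_{|A|=d}v_A$ then satisfy $\sum_dV_d\le1$.

## Appendix B. Proof machinery for Theorem 3.1

### B.1 Resampling the names

Fix a template with law $P$. If it has no wildcards, the weight $W=1$ is exact. Otherwise we may take its number of wildcards to be $w$, since all bounds increase with $w$.

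For $j\in[w]$ and $m\ge1$, choose a *pool* $\mathcal P_{j,m}$ of $4^m$ names with the following properties:

- the pools are pairwise disjoint;
- $\mathcal P_{j,m}$ lies among the first $3w^28^m$ entries of list $j$;
- each $t\in\mathcal P_{j,m}$ has $P(t\in S)\le1/(2w8^m)$.

A greedy choice in order of $m$ succeeds. Indeed, $\sum_tP(t\in S)=w$, so at most $2w^28^m$ names are too frequent. The pools of level at most $m$ need at most $w^28^m$ names in total.

The probability that $S$ contains a pool name is at most $\sum_m w4^m/(2w8^m)=1/2$. Let $P^\circ\le2P$ be $P$ conditioned on containing none.

For $\mathbf m\in\{0,1,\dots\}^w$, define a law $Q_{\mathbf m}$ as follows. Draw $u\sim P^\circ$, and for each $j$ with $m_j\ge1$ replace $u_j$ by an independent uniform element of $\mathcal P_{j,m_j}$. The names remain distinct. Put $\mu_{\mathbf m}=\mathbb E_{Q_{\mathbf m}}\phi$. We have
$$Q_{\mathbf m}\le2\prod_{j:m_j\ge1}\frac{(3w^28^{m_j})^s}{c_0}\;P .\tag{B.1}$$
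To verify this, make the replacements one at a time. If the current law is at most $BP$, then after replacing wildcard $j$ each attainable $u$ has mass at most $BP(S_{-j}=u_{-j})$. Now apply Assumption 2.2(ii).

### B.2 Signed mixtures

The *level* of a name is $m$ if it lies in some $\mathcal P_{j,m}$, and zero otherwise. Suppose that $U$ contains at most one pool name for each wildcard. Let $\mathbf m(U)$ record the levels of these names, with zeros elsewhere, and put $\xi_U=\Pi_U\mu_{\mathbf m(U)}$. For all other $U$, put $\xi_U=0$.

Given complex numbers $g_0,g_1,\dots$, set $G_U=\prod_{t\in U}g_{\operatorname{level}(t)}$. We work in the complexification of $\mathcal H$.

**Lemma B.1.** For every $d\ge0$,
$$\sum_{|U|=d}|G_U|^2\|\xi_U\|^2\le2V_d\Big(\theta|g_0|^2+\sum_{m\ge1}4^{-m}|g_m|^2\Big)^d .\tag{B.2}$$
If $\sum_m|g_m|<\infty$ and $\sum_mg_m=1$, then
$$\sum_{\mathbf m}\Big(\prod_jg_{m_j}\Big)\mu_{\mathbf m}=\sum_UG_U\xi_U .\tag{B.3}$$

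*Proof.* Put $\tau_0=\theta$ and $\tau_m=4^{-m}$ for $m\ge1$. Names of level zero must come from the initial draw, and the replacements are independent. Assumption 2.2(i) therefore gives
$$Q_{\mathbf m(U)}(U\subset u)\le2\prod_{t\in U}\tau_{\operatorname{level}(t)} .$$
By (A.1),
$$|G_U|^2\|\xi_U\|^2\le2\prod_{t\in U}\tau_{\operatorname{level}(t)}|g_{\operatorname{level}(t)}|^2\ \sum_Av_A\,Q_{\mathbf m(U)}(u(A)=U).$$
A term is nonzero only if $|A|=|U|$ and $\mathbf m(U)$ is supported in $A$. In that case the product equals $\prod_{j\in A}\tau_{m_j}|g_{m_j}|^2$, with $\mathbf m=\mathbf m(U)$. For fixed $A$ and $\mathbf m$, the probabilities sum to at most one over $U$. Summing over the levels $(m_j)_{j\in A}$ proves (B.2).

For (B.3), the left side converges absolutely, and
$$\Pi_U\mu_{\mathbf m}=\sum_A\mathbb E_{Q_{\mathbf m}}\big[\phi_A(u_A)\mathbf 1\{u(A)=U\}\big].$$
The term indexed by $A$ depends only on $(m_j)_{j\in A}$. It vanishes unless these levels agree with $\mathbf m(U)$ and $A$ contains the support of $\mathbf m(U)$. When it is nonzero, $\prod_{j\in A}g_{m_j}=G_U$. Summing over the levels outside $A$ contributes a factor of one. Thus both sides of (B.3) have the same projection on every $\mathcal H_U$. ∎

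### B.3 Analytic continuation

*Proof of Proposition 3.2.* Put $\omega=(1-\theta)/2$ and $R=1+\omega/2$. Choose
$$g_0(z)=\frac{1-z}{1-(1-\omega)z},\qquad g_m(z)=\omega z^mg_0(z)\quad(m\ge1).$$
For $|z|<1$ these functions sum to one. All of them vanish at $z=1$.

The pole of $g_0$ lies outside the disc $|z|\le R$. The image of the boundary circle is a circle symmetric about the real axis, so $|g_0|$ is largest at $z=R$ or $z=-R$. Evaluating there gives $|g_0|\le1/(1-\omega)$ on the disc. Since $R\le5/4$,
$$\theta\sup|g_0|^2+\sum_{m\ge1}4^{-m}\sup|g_m|^2\le\frac{\theta+\omega^2}{(1-\omega)^2}=1 .$$
Apply (B.2) to these suprema. The orthogonal series
$$F(z)=\sum_UG_U(z)\xi_U$$
converges uniformly on $|z|\le R$, is holomorphic inside, and satisfies $\|F(z)\|\le\sqrt2$. Moreover $F(1)=\xi_\varnothing=\psi$.

Let $F_d$ be its Taylor coefficients at zero. Cauchy's estimate gives $\|F_d\|\le\sqrt2R^{-d}$, and hence
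$$\Big\|\psi-\sum_{d\le J}F_d\Big\|\le\frac{2\sqrt2}{\omega}R^{-J}\le\eta$$
for an integer $J\le C(\theta)\log(2/\eta)$.

For $|z|<1$, identity (B.3) applies. The product $\prod_jg_{m_j}(z)$ vanishes to order $|\mathbf m|=\sum_jm_j$ at zero. Therefore
$$\sum_{d\le J}F_d=\sum_{|\mathbf m|\le J}a_{\mathbf m}\mu_{\mathbf m}$$
with real coefficients $a_{\mathbf m}$. The Taylor coefficients of $g_m$ are bounded in absolute value by those of $z^m/(1-z)$. So $\sum|a_{\mathbf m}|$ is at most the sum of the first $J+1$ coefficients of $(1-z)^{-2w}$, which is
$$\binom{2w+J}{J}\le(2w+1)^J .$$
Take $W=\sum a_{\mathbf m}\,dQ_{\mathbf m}/dP$. Then $\mathbb E_P[W\phi]=\sum_{d\le J}F_d$, and (B.1) gives
$$|W|\le2\big((2w+1)(24w^2)^s/c_0\big)^J .\qquad∎$$

The following variant is needed only for Theorem 4.1(c).

**Lemma B.2.** Let $d_*\ge1$, and suppose that $\sum_{d>d_*}V_d\le\tau^2$ with $\tau\le\eta\omega^{d_*}/6$. Then Proposition 3.2 holds with $|W|\le(2w/(c_0\eta))^{Cd_*}$, where $C=C(s)$.

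*Proof.* Let $m_0$ be the least integer with $4^{-m_0}\le\eta^2/8$. Take $g_0=1-z$, $g_{m_0}=z$, and all other $g_m=0$. Split the polynomial $F$ into the parts $F^{\rm lo}$ and $F^{\rm hi}$ with $|U|\le d_*$ and $|U|>d_*$.

The part $F^{\rm lo}$ has degree at most $d_*$. By (B.2), $\|F^{\rm lo}(1)-\psi\|^2\le2\cdot4^{-m_0}\le\eta^2/4$.

On $|z|\le\omega$ we have $\theta|1-z|^2+|z|^2\le1$, so $\|F^{\rm hi}(z)\|\le\sqrt2\tau$. By Cauchy's estimate, the Taylor polynomial of $F^{\rm hi}$ of degree $d_*$ has norm at most $3\tau\omega^{-d_*}\le\eta/2$ at $z=1$. Hence $\sum_{d\le d_*}F_d$ is within $\eta$ of $\psi$.

This vector is a combination of the $\mu_{\mathbf m}$ with at most $d_*$ nonzero levels, all equal to $m_0$. Comparison with $(1+2z)^w$ bounds the absolute sum of its coefficients by $(2w+1)^{d_*}$. Apply (B.1), using $4^{m_0}\le32/\eta^2$. ∎

### B.4 From signed weights to the estimator

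**Lemma B.3.** Suppose that each template has a weight $W_a$ with $|W_a|\le B$, where $B\ge1$, and $\|\mathbb E[W_a\phi]-\psi_a\|\le\varepsilon/(8\Lambda)$. Put $M=\Lambda B/p_{\min}$. If $n\ge CM^2\varepsilon^{-2}\log(2/\delta)$, for an absolute constant $C$, and $\lambda\le\kappa\varepsilon^2/M^2$, then $\|\widehat f_\lambda-f_*\|\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* On template $a$, define $W(X)=(\mathbf N^{-1}y)_aW_a(S)/p_a$. Then $|W|\le M$ and $\|\mathbb E[W\phi]-f_*\|\le\varepsilon/8$.

The empirical mean of $W\phi$ has expected distance at most $M/\sqrt n$ from its mean. By the bounded-differences inequality, this distance is at most $M(1+\sqrt{2\log(1/\delta)})/\sqrt n$ with probability at least $1-\delta$. On that event,
$$\Big\|f_*-\frac1n\sum_iW(X_i)\phi(X_i)\Big\|\le\frac\varepsilon4 .$$

Let $e=\widehat f_\lambda-f_*$ and $e_i=e(X_i)$. Comparing the objective at $\widehat f_\lambda$ and $f_*$ gives
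$$\frac\kappa n\sum_i\min\{e_i^2,|e_i|\}+\frac\lambda2\|e\|^2
\le-\lambda\langle e,f_*\rangle
\le\frac{\lambda\varepsilon}4\|e\|+\frac{\lambda M}n\sum_i|e_i| .$$
Since $\lambda M\le\kappa$, every real $t$ satisfies $\lambda M|t|-\kappa\min\{t^2,|t|\}\le\lambda^2M^2/(4\kappa)$. Hence
$$\|e\|^2\le\frac\varepsilon2\|e\|+\frac{\lambda M^2}{2\kappa}\le\frac\varepsilon2\|e\|+\frac{\varepsilon^2}2 ,$$
and so $\|e\|\le\varepsilon$. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.2 with $\eta=\varepsilon/(8\Lambda)$, and then Lemma B.3. Finally, $\sup_x|\widehat f_\lambda(x)-y(x)|\le\|\widehat f_\lambda-f_*\|$. ∎

## Appendix C. Proof of Theorem 3.3

*Part (a).* For each template, let $Q_a$ be an optimal reweighting. Summing (A.1) over nonempty $U$ gives
$$\|\mathbb E_{Q_a}\phi-\psi_a\|\le\widehat\rho^{-1/2}.$$

Let $f^\circ$ minimize $\|f\|$ subject to $y_a\langle f,\psi_a\rangle\ge1$ for all $a$. The KKT conditions give $f^\circ=\sum_a\alpha_ay_a\psi_a$ with $\alpha_a\ge0$ and
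$$\sum_a\alpha_a=\|f^\circ\|^2\le\|f_*\|^2\le\Lambda .$$
The function $f^\circ$ is constant on each class and has margin at least one. Its margin is exactly one on classes with $\alpha_a>0$.

Let $\widehat f$ minimize $\|f\|$ subject to $Y_if(X_i)\ge1$ for all $i$, and put $e=\widehat f-f^\circ$. If $\alpha_a>0$, then $y_ae\ge0$ on the training strings of $z_a$. Averaging under $Q_a$ gives $y_a\langle e,\psi_a\rangle\ge-\|e\|\widehat\rho^{-1/2}$. Therefore
$$0\ge\|\widehat f\|^2-\|f^\circ\|^2=\|e\|^2+2\langle e,f^\circ\rangle\ge\|e\|^2-2\Lambda\widehat\rho^{-1/2}\|e\| .$$
Thus $\|e\|\le2\Lambda\widehat\rho^{-1/2}<1$, and $\widehat f$ has a positive margin uniformly on $\mathcal X$.

On a finite separable sample, the normalized ridge-logistic solution converges to the normalized max-margin solution as $\lambda\downarrow0$ [18]. Convergence in $\mathcal H$ is uniform on $\mathcal X$, which proves the second claim.

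*Part (b).* It suffices to observe $M=\lfloor4\Lambda^2\rfloor+1$ substitutions with pairwise disjoint names for each template. A template with no wildcards need only be observed once.

Let $m_0$ be least with $4^{m_0}\ge M$. For $q\le M$, let $u^q$ use the $q$th element of $\mathcal P_{j,m_0}$ at each wildcard $j$. Its mass under $Q_{(m_0,\dots,m_0)}$ is $4^{-m_0w}$, so (B.1) gives $P_a(u^q)\ge(2w\Lambda/c_0)^{-Cw}$.

For independent Zipf names, use instead $u^q=(t_{j,q})_j$, which has probability at least $(c_0M^{-s})^w$. In both cases a union bound over at most $rM$ strings completes the proof. ∎

## Appendix D. Proof of Theorem 3.4

Put $\epsilon=6/\bar\Lambda$, and take $\Lambda_0$ large enough that $\epsilon\le1/15$. Let $m(x)=2$ on $\mathcal X_+$ and $m(x)=1$ on $\mathcal X_-$. Both kernels have the form
$$K(x,x')=1+\epsilon\,y(x)y(x')+m(x)m(x')B(u,u').$$
Here $u,u'$ are the substitutions, and $B$ is a token-symmetric positive semidefinite kernel with values in $[0,1]$ that vanishes on disjoint substitutions. Then $\mathbf N=\mathbf 1\mathbf 1^\top+\epsilon yy^\top$ and $K_*\le6$, so $\Lambda\le6/\epsilon=\bar\Lambda$.

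Let $S_i$ be the substitution of $X_i$. Any $f=\sum_ia_i\phi(X_i)$ can be written as
$$f(x)=b+\epsilon Ty(x)+m(x)h(u),$$
where
$$b=\sum_ia_i,\qquad T=\sum_ia_iY_i,\qquad \nu_i=a_im(X_i),\qquad h(u)=\sum_i\nu_iB(S_i,u).$$

Suppose that $f$ learns the rule. Fresh strings give $|b|<\epsilon T$, so we may normalize $T=1$. Applying both templates to the same $u$ gives $-\epsilon<h(u)<2\epsilon$. Since $m=(3+y)/2$, we obtain
$$|b|<\epsilon,\qquad |h(u)|<2\epsilon\ \text{ for all }u,\qquad \sum_i\nu_i=\frac{1+3b}2\ge\frac25 .\tag{D.1}$$

*Part (a).* Take $B(u,u')=w^{-1}\sum_j\mathbf 1\{u_j=u'_j\}$, and put $M=\lfloor1/(12\epsilon)\rfloor$. A Zipf name has rank greater than $M$ with probability at most $M^{1-s}$. Thus, except with probability $n2^wM^{-(s-1)w/4}$, at least three quarters of the names in every $S_i$ have rank at most $M$. For $c\le(s-1)/8$ and large $\Lambda_0$, the exceptional probability is at most $1/2$.

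Suppose that $f\in\mathcal C_n$ learns the rule. The $\nu_i$ of positive examples are nonnegative and sum to $1+b$. Those of negative examples are nonpositive and sum to $-(1-b)/2$.

Let $u^q=(t_{j,q})_j$. Then $\sum_{q\le M}B(S_i,u^q)$ is the fraction of names in $S_i$ of rank at most $M$. Outside the exceptional event,
$$\sum_{q\le M}h(u^q)\ge\frac34(1-\epsilon)-\frac12(1+\epsilon)\ge\frac16 .$$
By (D.1), the same sum is less than $2\epsilon M\le1/6$, a contradiction.

*Part (b).* Let $\theta=1/\zeta(s)$ and
$$d=\left\lfloor\frac{\log(1/(20\epsilon))}{\log(12/\theta)}\right\rfloor .$$
For large $\Lambda_0$, we have $c'\log\bar\Lambda\le d\le\sqrt w/2$ with $c'=c'(s)>0$. Write $\operatorname{avg}_A$ for the average over $d$-element subsets of $[w-1]$. Take
$$B_0(u,u')=2^{-d}\Big(\operatorname{avg}_A\prod_{j\in A}\big(1+\mathbf 1\{u_j=u'_j\}\big)-1\Big),\qquad
B=\tfrac12B_0+\tfrac12\mathbf 1\{u=u'\}.$$
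Expanding the product shows that $B_0$ is positive semidefinite.

Put $h_0=\sum_i\nu_iB_0(S_i,\cdot)$ and $\nu(u)=\sum_{i:S_i=u}\nu_i$, so that $2h=h_0+\nu$. Replacing $u_w$ by an unused name leaves $h_0$ unchanged and makes $\nu$ zero. Hence (D.1) gives $|h_0|<4\epsilon$ and $|\nu|<8\epsilon$ everywhere.

For $t\in[0,1]$, form a random substitution by choosing independently, at each wildcard $j$, the name $t_{j,1}$ with probability $t$ and an unused name otherwise. The expectation of $h_0$ is the polynomial
$$Q(t)=2^{-d}\sum_u\nu(u)(G_t(u)-1),\qquad
G_t(u)=\operatorname{avg}_A\prod_{j\in A}\big(1+t\mathbf 1\{u_j=t_{j,1}\}\big).$$
It has degree at most $d$ and is bounded by $4\epsilon$ on $[0,1]$. The extremal property of Chebyshev polynomials gives $|Q(-1/\theta)|\le4\epsilon(2+4/\theta)^d$. With $G=G_{-1/\theta}$, it follows that
$$\Big|\sum_u\nu(u)(G(u)-1)\Big|\le4\epsilon(12/\theta)^d\le\frac15 .$$
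Together with (D.1) and $|\nu|<8\epsilon$, this forces
$$\sum_i|G(S_i)|\ge\frac1{40\epsilon}.\tag{D.2}$$

The factors $1-\mathbf 1\{S_j=t_{j,1}\}/\theta$ of a random substitution $S$ are independent, centered, and have variance at most $1/\theta$. Therefore
$$\mathbb E\,G(S)^2\le\theta^{-d}\binom{w-1}{d}^{-1}\le(20\epsilon)^{-2}w^{-d/2}.$$
By Markov's inequality, (D.2) has probability at most $2nw^{-d/4}$. This is at most $1/2$ when $n\le w^{d/8}$ and $\Lambda_0$ is large. Since $w^{d/8}\ge\bar\Lambda^{(c'/8)\log w}$, the claim follows. ∎

## Appendix E. Proof of Theorem 4.1

Put $k=3L+1$. Constants may depend on $\beta,\gamma,s_1,s_2,\sigma$ and on fixed expansion orders, but not on $L$.

### E.1 Expansion of the attention kernel

Write $\pi_i(x)=\xi_i/(kZ)$, where
$$\xi_i=\exp\big(b(g_{x_i}+\gamma h_i)-b^2(1+\gamma^2)/2\big),\qquad Z=\frac1k\sum_i\xi_i .$$
Primes denote the same quantities for $x'$. Each $\xi_i$ is lognormal with mean one, and $\mathbb E[\xi_i\xi'_j]=e^{b^2C_{ij}}$.

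The triples and the CLS position contribute independent terms to $Z$. Rosenthal's inequality gives $\|Z-1\|_p=O(k^{-1/2})$ for each fixed $p$, and Jensen's inequality gives $\|Z^{-1}\|_p=O(1)$.

For a fixed $M\ge1$, let $T_M(Z)=\sum_{q<M}(1-Z)^q$, so that $Z^{-1}-T_M(Z)=(1-Z)^M/Z$. Hölder's inequality and $\sum_{i,j}C_{ij}=O(k)$ give, uniformly in $x,x'\in\mathcal X$,
$$K_{\rm attn}(x,x')=k^{-2}\sum_{i,j}C_{ij}\,\mathbb E[\xi_i\xi'_jT_M(Z)T_M(Z')]+O(k^{-1-M/2}).\tag{E.1}$$

Put $H(t)=te^{b^2t}$ and $J=H(1+\gamma^2)-H(1)-H(\gamma^2)\ge0$. The case $M=1$ reads
$$\frac{k^2}LK_{\rm attn}(x,x')=3H(\gamma^2)+\frac{H(1)}L\#\{(i,j):x_i=x'_j\}+\frac JL\#\{i:x_i=x'_i\}+O(L^{-1/2}).\tag{E.2}$$

The kernel $K_{\rm attn}$ is unchanged when the same permutation of positions is applied to both arguments. Exchanging the first two positions of every triple exchanges $\mathcal X_+$ and $\mathcal X_-$. Consequently:

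- $K_{\rm attn}(x,x)$ has one value $d_0\asymp1/k$ on $\mathcal X$;
- on strings with no common name, $K_{\rm attn}$ has one value $n_1$ for equal templates and one value $n_0$ for different templates.

By Mehler's formula,
$$K_{\rm trans}=\Psi(K_{\rm attn}),\qquad \Psi(t)=\sum_{q\ge0}\sigma_q^2(t/d_0)^q,$$
where $\sigma_q$ are the orthonormal Hermite coefficients of $g\mapsto\sigma(\sqrt{d_0}\,g)$. Since $\sigma$ is Lipschitz, $K_*=\Psi(d_0)=O(1)$. The ratio $\sigma_1/\sqrt{d_0}$ equals $1/2$ for ReLU. In the other case it tends to $\sigma'(0)$ by dominated convergence. Thus $\sigma_1^2\ge cd_0$ for large $L$.

### E.2 The condition number

Let $\bar\pi^\pm$ be the conditional mean of $\pi(x)$, for $x\in\mathcal X_\pm$, given $(h_i)$ and $g_{\rm CLS}$. For strings with no common name, the two softmax vectors are conditionally independent. Hence
$$n_1-n_0=\frac{\gamma^2}2\mathbb E\|\bar\pi^+-\bar\pi^-\|^2+\frac12\mathbb E(\bar\pi^+_k-\bar\pi^-_k)^2 .\tag{E.3}$$

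Put $v_i=e^{b\gamma h_i}$. In $z_+$, positions 1 and 3 share a name, so $\bar\pi^+_1/v_1=\bar\pi^+_3/v_3$.

For $z_-$, let $G,G'$ be the i.i.d. factors $e^{bg_t}$ of the two names in the first triple. The softmax denominator is $\Sigma=Gv_1+G'(v_2+v_3)+T$, where $T$ is independent of the first triple and has mean $O(k)$. Let $\Sigma'$ be obtained by exchanging $G$ and $G'$. Symmetrization gives
$$\frac{\bar\pi^-_1}{v_1}-\frac{\bar\pi^-_3}{v_3}
=\frac{v_2+v_3-v_1}2\ \mathbb E\Big[\frac{(G-G')^2}{\Sigma\Sigma'}\,\Big|\,(h_i),g_{\rm CLS}\Big].$$
The event
$$v_1,v_2,v_3\in[1,3/2],\qquad G\in[1,2],\qquad G'\in[3,4],\qquad T\le2\mathbb ET$$
has probability bounded away from zero. On it, $v_2+v_3-v_1\ge1/2$ and the integrand is at least $ck^{-2}$. Comparing with the identity for $z_+$ gives
$$\mathbb E\big[|\bar\pi^+_1-\bar\pi^-_1|+|\bar\pi^+_3-\bar\pi^-_3|\big]\ge ck^{-2}.$$
By (E.3), $n_1-n_0\ge ck^{-4}$. It follows that
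$$\Psi(n_1)-\Psi(n_0)\ge\frac{\sigma_1^2}{d_0}(n_1-n_0)\ge ck^{-4}.$$
The matrix $\mathbf N$ is therefore positive definite, and
$$\Lambda=\frac{2\Psi(d_0)}{\Psi(n_1)-\Psi(n_0)}=O(L^4).$$

Assumption 2.2 holds with $w=2L$ and constants independent of $L$. Theorem 3.1 with $\varepsilon=1/2$ proves part (b).

### E.3 The lower bound

Let $X$ be a new draw from the training law of $z_-$, and let $X'$ be a training string. Conditional on the label of $X'$, the right side of (E.2) is an average of $L$ independent bounded terms, up to $O(L^{-1/2})$. Counting matches within a triple gives the means
$$a_+=3H(\gamma^2)+(2H(1)+J)(\chi_1+\chi_2)$$
for a positive $X'$, and
$$a_-=3H(\gamma^2)+(H(1)+J)\chi_1+(4H(1)+2J)\chi_2$$
for a negative $X'$. By (4.1),
$$a_+-a_-=H(1)\chi_1-\big(H(1)+H(1+\gamma^2)-H(\gamma^2)\big)\chi_2>0 .$$
Thus a negative test string is typically more similar to the positive training strings than to the negative ones.

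Set
$$t_+=\frac L{k^2}\cdot\frac{2a_++a_-}3,\qquad t_-=\frac L{k^2}\cdot\frac{a_++2a_-}3 .$$
Let $E$ be the event that $K_{\rm attn}(X,X_i)\ge t_+$ for all positive $X_i$ and $K_{\rm attn}(X,X_i)\le t_-$ for all negative $X_i$. Hoeffding's inequality gives $\mathbb P(E^c)\le ne^{-3cL}$ for some $c>0$ and large $L$. If $n\le e^{cL}$, Markov's inequality gives
$$\mathbb P(E^c\mid\text{sample})\le e^{-cL}$$
with probability at least $1-e^{-cL}$.

By (E.2), both $k^2n_0/L$ and $k^2n_1/L$ tend to $3H(\gamma^2)<a_-$, while $k^2d_0/L$ tends to $3H(\gamma^2)+5H(1)+3J>a_+$. For large $L$ we therefore have
$$0<n_0\le t_-<t_+\le d_0,\qquad 1\le n_1/n_0\le t_+/t_- .$$
The coefficients of $\Psi$ are nonnegative, so $\tau\mapsto\log\Psi(e^\tau)$ is convex and nondecreasing. Hence
$$\frac{\Psi(n_1)}{\Psi(n_0)}\le\frac{\Psi(t_+)}{\Psi(t_-)} .\tag{E.4}$$

Now let $f\in\mathcal C_n$, and let $A_+$ and $A_-$ be its total coefficients on the two classes. Its value on every fresh positive string is $A_+\Psi(n_1)-A_-\Psi(n_0)$. If this value is not positive, the first alternative in part (a) holds. Otherwise (E.4) gives, on $E$,
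$$f(X)\ge A_+\Psi(t_+)-A_-\Psi(t_-)>0 ,$$
so $X$ is misclassified. The event $E$ does not depend on $f$, which proves part (a).

### E.4 Smooth activations

Fix a string $x$ of either template. For a set $I$ of wildcards, let $x^I$ keep the names at $I$ and use new names elsewhere. Proposition 2.4, applied to $K_{\rm trans}$ without normalization, gives
$$K_{\rm trans}(x,x^I)=\sum_{A\subset I}v_A .\tag{E.5}$$

Use (E.1) with $M=20$ and $x'=x^I$. After expanding $T_M(Z')$, each term contains at most $M$ primed factors. It therefore depends on at most $M$ of the indicators $\mathbf 1\{j\in I\}$. So $K_{\rm attn}(x,x^I)/d_0$ is within $O(k^{-10})$ of a polynomial of degree $M$ in these indicators.

Differentiating the Hermite expansion $M$ times gives
$$\sum_{q\ge M}\sigma_q^2\le d_0^M\sup|\sigma^{(M)}|^2=O(k^{-M}).$$
Since $\sum_q\sigma_q^2=O(1)$, it follows that (E.5) is uniformly within $O(k^{-10})$ of a polynomial of degree at most $d_*=M^2$.

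Color the wildcards independently and uniformly with $d_*+1$ colors. Take the alternating sum of (E.5) over all unions $I$ of color classes. This operation annihilates polynomials of degree at most $d_*$. It leaves exactly the sum of $v_A$ over the sets $A$ that meet every color.

A set with $|A|>d_*$ meets every color with probability at least $(d_*+1)!/(d_*+1)^{d_*+1}$. Averaging over colorings gives
$$\sum_{|A|>d_*}v_A=O(k^{-10}).$$
Because $K_*\ge\sigma_1^2\ge c/k$, this mass is $O(k^{-9})$ after normalizing $K_*=1$.

Take $\eta=1/(16\Lambda)$, so that $\eta^2\ge ck^{-8}$. For large $L$, Lemma B.2 applies to both templates and gives weights bounded by $L^C$. Lemma B.3 with $\varepsilon=1/2$ proves part (c). ∎
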